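# On the Existence and Nonexistence of Branches of Solutions to Second Order Periodic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a control-affine second order potential system with a sublinear force, under the generalized Ahmad–Lazer–Paul condition of either sign. Its variational periodic solutions are known to depend upper semicontinuously on the control. We ask whether some periodic solutions form a connected branch over at least a short segment of controls. In dimension one, every segment contains a subsegment carrying a branch. In every dimension $n\ge2$ we construct a Carathéodory system for which a fixed nonzero linear functional of the control is constant on each connected set of solutions. For $n\ge4$ we construct a $C^\infty$ system with no branch over any segment joining two pointwise ordered controls. In both examples every control has a periodic solution, but no solution can be chosen continuously on any nonempty open set of controls.

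2020 *Mathematics Subject Classification.* 34C25, 34H05, 47H11, 49J53.

*Key words and phrases.* continuous dependence, periodic systems, continua of solutions, Ahmad–Lazer–Paul condition.

## 1. Introduction

We consider the control system
$$\ddot x(t)=\big(F^1_x(t,x(t))\big)^Tu(t)+F^2_x(t,x(t)) \tag{1.1}$$
with the boundary conditions
$$x(0)=x(T),\qquad \dot x(0)=\dot x(T). \tag{1.2}$$
Here $x(t)\in\mathbb R^n$, and $u$ takes values in a compact convex set $M\subset\mathbb R^m$.

Bartkiewicz and Majewski [5] studied this problem for sublinear forces, under Tang's form [12] of the Ahmad–Lazer–Paul condition [1]. They showed that the minimizers of the action, or its minimax critical points, depend upper semicontinuously on $u$. This gives continuity when these points are unique, but otherwise it allows jumps. The usual substitute for continuity is then a *branch*, that is, a connected set of pairs $(u,x)$ lying over a segment of controls. A branch may fold, need not contain an arc, and may pass through solutions of any variational type.

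We show that the assumptions of [5] guarantee such branches, even locally, only for $n=1$. Each of the following results holds both in the case of minimizers and in the case of saddle points. In the last two, $M=[-1,1]$.

- If $n=1$, every segment of controls contains a subsegment carrying a branch (Theorem 3.1).
- If $n\ge2$, there is a system satisfying the assumptions of [5] for which
$$\ell(u)=\int_{T/2}^T(t-T/2)^3u(t)\,dt \tag{1.3}$$
is constant on every connected set of solutions (Theorem 3.6). Its force is smooth in $x$, but is dominated only by an integrable function of $t$.
- If $n\ge4$, there is a system satisfying these assumptions, with a bounded $C^\infty$ force, in which no segment with ordered ends carries a branch (Theorem 4.5).

The negative results concern all periodic solutions. Hence the upper semicontinuity in [5] cannot be turned into continuity by selecting other solutions, restricting the controls to an open set, or using the $L^\infty$ topology. We do not know whether smooth examples exist for $n=2,3$.

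Branches are normally obtained from a priori bounds and a nonzero degree [8, 10]. Boscaggin and Garrione [7] showed, for scalar resonant equations, that the Ahmad–Lazer–Paul condition gives no a priori bounds. This does not exclude local branches. For gradient eigenvalue problems, Böhme [6] showed that the solutions bifurcating from a point need not form a branch. Toland [13] constructed continua of solutions that contain no arcs, and Amster, Benevieri and Haddad [3] obtained continua of critical values in place of critical points. These are the closest works known to us. In Böhme's example continuation fails at the bifurcation point. In ours it fails at every solution, for every control.

Our constructions borrow some ideas from differential topology. The oscillations in Lemma 3.2 are an elementary form of the wrinkles of Eliashberg and Mishachev [9]. They are iterated in the manner of Nash [11], which exploits the failure of Sard's theorem for $C^1$ functions found by Whitney [14]. In Section 4, critical points are replaced by critical circles, as in Asimov's theory of round handles [4]. No theorem from these four papers is needed.

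## 2. Formulation of the problem

Let $\mathcal U$ be the set of measurable functions $u\colon[0,T]\to M$, with the weak topology of $L^2$. We impose the assumptions of [5] on $F^1\colon[0,T]\times\mathbb R^n\to\mathbb R^m$ and $F^2\colon[0,T]\times\mathbb R^n\to\mathbb R$:

(A1) $F^i$ is measurable in $t$ and, for a.e. $t$, of class $C^1$ in $x$;

(A2) $|F^i(t,x)|\le a(|x|)b(t)$ with $a$ continuous and $b\in L^1$;

(A3) $|F^i_x(t,x)|\le\gamma(t)(1+|x|^\alpha)$ with $\gamma\in L^1$ and $\alpha\in[0,1)$;

(B$_\pm$) $|r|^{-2\alpha}\int_0^T\big(\langle F^1(t,r),u(t)\rangle+F^2(t,r)\big)dt\to\pm\infty$ as $|r|\to\infty$, uniformly in $u\in\mathcal U$.

Let $\Sigma$ be the set of pairs $(u,x)\in\mathcal U\times W^{2,1}$ satisfying (1.1)–(1.2), and put $\pi(u,x)=u$. We use uniform convergence for $x$. On $\Sigma$ this is equivalent to convergence in $C^1$, by (A3) and the Arzelà–Ascoli theorem.

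**Definition 2.1.** A *segment* is a set $[u,v]=\{u+s(v-u):0\le s\le1\}$ with $u\ne v$ in $\mathcal U$. A *branch* over it is a connected set $C\subset\Sigma$ with $\pi(C)=[u,v]$.

We shall use two known results.

**Proposition 2.2** ([12]). *Under* (A1)–(A3) *and* (B$_+$) *or* (B$_-$)*, problem* (1.1)–(1.2) *has a solution for every $u\in\mathcal U$.*

**Proposition 2.3** ([8, 10]). *Let $D$ be a nonempty closed convex subset of a Banach space and $I$ a compact interval. If $\mathcal N\colon I\times D\to D$ is continuous with relatively compact range, then $\{(s,x):\mathcal N(s,x)=x\}$ contains a compact connected set projecting onto $I$.*

*Remark 2.4.* It suffices to construct each example, with $\alpha=0$, on one time interval and in the lowest dimension claimed. An affine change of time gives any $T$. New coordinates $x_i$ are introduced by adding $\pm\sqrt{1+x_i^2}$ to $F^2$. Forgetting them maps a connected set of solutions to a connected set with the same controls.

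## 3. Branches of solutions to Carathéodory systems

### 3.1. The case of one degree of freedom

**Theorem 3.1.** *If $n=1$, and* (A1)–(A3) *hold together with* (B$_+$) *or* (B$_-$)*, then every segment in $\mathcal U$ contains a subsegment carrying a compact branch.*

*Proof.* Parametrize the segment affinely by $s\in[0,1]$, and let $f(s,t,x)$ be the right side of (1.1). We may assume that $\gamma\ge1$. For some constant $C$,
$$|f|+|\partial_sf|\le C\gamma(t)(1+|x|^\alpha). \tag{3.1}$$
A function $p\in W^{2,1}$ satisfying (1.2) is a *lower solution* at $s$ if $\ddot p\ge f(s,t,p)$. An *upper solution* satisfies the reverse inequality.

*First step.* Suppose that $p\le q$ are a lower and an upper solution at every $s$ in a nondegenerate compact interval $I$. Let $r(t,x)$ be the point of $[p(t),q(t)]$ nearest to $x$. For continuous $x$, let $\mathcal N(s,x)$ be the periodic solution of
$$\ddot w-w=f(s,t,r(t,x))-r(t,x).$$
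Proposition 2.3 applies to $\mathcal N$. A fixed point satisfies $\ddot x-\ddot p\le x-p<0$ wherever $x<p$, so $x-p$ has no negative minimum. Thus $x\ge p$, and likewise $x\le q$. The fixed points therefore solve (1.1), and we obtain a branch over $I$.

*Second step.* Apply Proposition 2.2 with $F^2\pm\gamma(t)\arctan x$ in place of $F^2$. It gives periodic functions $p,q$ such that
$$\ddot p=f(0,t,p)+\frac{\gamma}{1+p^2},\qquad \ddot q=f(0,t,q)-\frac{\gamma}{1+q^2}.$$
By (3.1), they are a lower and an upper solution at every $s$ in some interval $[0,\delta]$. They need not be ordered.

*Third step.* Put $\mu(s,x)=-\int_0^Tf(s,t,x)\,dt\big/\int_0^T\gamma\,dt$. Let $\mathcal K(s,x)$ be the periodic solution with zero mean of $\ddot w=f(s,t,x)+\mu(s,x)\gamma$. Since $\alpha<1$, there is $R>\|p\|_\infty+\|q\|_\infty$ such that $\|\mathcal K(s,x)\|_\infty\le R$ whenever $\|x\|_\infty\le3R$. Let $\Pi$ be the nearest point projection of $\mathbb R$ onto $[-2R,2R]$. Apply Proposition 2.3, with $s\in[0,\delta]$, to the map
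$$(c,w)\mapsto\big(\Pi(c-\mu(s,c+w)),\ \mathcal K(s,c+w)\big),\qquad |c|\le2R,\quad\|w\|_\infty\le R.$$

At a fixed point, $x=c+w$ satisfies $\ddot x=f(s,t,x)+\mu\gamma$. If $\mu=0$ at all fixed points, we have a branch over $[0,\delta]$. If $\mu<0$ at one of them, then $c=2R$. Hence $x\ge p$, and by (3.1) $x$ is an upper solution at all nearby parameters. If $\mu>0$, then $c=-2R$, and $x\le q$ is a lower solution at all nearby parameters. In both cases the first step applies. □

### 3.2. The case of two degrees of freedom

Write $x=(y,z)\in\mathbb R^2$. We shall reduce the periodic problem exactly to an equation $\nabla f(\xi)=(\ell(u),0)$ in the plane. We begin by constructing $f$.

Fix a smooth $1$-periodic function $\chi$ with values in $[0,1]$, equal to $0$ on $[-\frac18,\frac18]$ and to $1$ on $[\frac38,\frac58]$. If $p$ is smooth and $p'=1$ outside $\mathbb Z+[-\frac18,\frac18]$, put
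$$\mathcal W_p(a,b)=\chi(b)p(a)+(1-\chi(b))p(a+\tfrac12).$$
Then $\partial_a\mathcal W_p=1$ outside the pairwise disjoint rectangles
$$[-\tfrac18,\tfrac18]\times[\tfrac18,\tfrac78]+\nu,\qquad \nu\in\mathbb Z^2\cup\big(\mathbb Z^2+(\tfrac12,\tfrac12)\big). \tag{3.2}$$

**Lemma 3.2.** *There is a constant $C_1$ with the following property. Given $a\in C_c^\infty(\mathbb R^2)$ and $\varepsilon>0$, there are a smooth function $h$ supported in $\operatorname{supp}a$ and a finite union $B$ of disjoint closed rectangles of diameter less than $\varepsilon$ such that*
$$|h_z|<\varepsilon\ \text{ and }\ |h_y|\le C_1\|a\|_\infty+\varepsilon\ \text{ everywhere},\qquad |h_y-a|<\varepsilon\ \text{ outside }B.$$
*The same holds with $y$ and $z$ interchanged.*

*Proof.* Fix a $1$-periodic $p$ as above and take $h=\lambda^{-1}a\,\mathcal W_p(\lambda y,\mu z)$. Choose first $\mu$ and then $\lambda$ large. Let $B$ consist of the rescaled rectangles (3.2) that meet $\operatorname{supp}a$. □

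**Lemma 3.3.** *For every $C_0>0$ there is $f\in C^1(\mathbb R^2)$, with bounded and uniformly continuous gradient, such that*

(a) *$f(y,z)-|y|\to\infty$ as $|(y,z)|\to\infty$;*

(b) *$|f_y|>C_0$ for $|y|\ge2$;*

(c) *$f_y$ is constant on every connected subset of $\{f_z=0,\ |f_y|\le C_0\}$.*

*Proof.* Call a bounded open set $O$ a *$\delta$-cell* of a smooth function $f$ if $f_z\ne0$ on $\partial O$ and, for some number $s$,
$$|f_y-s|\le\delta,\qquad|f_z|\le\delta\qquad\text{on }O.$$

*First step.* Let $O$ be a $\delta$-cell of $f$. We construct a smooth $\hat f$, equal to $f$ outside a compact subset of $O$, with two properties. First, $\|\nabla\hat f-\nabla f\|_\infty\le C_2\delta$ for an absolute constant $C_2$. Second, the zeros of $\hat f_z$ in $O$ are covered by finitely many disjoint $\delta/2$-cells of $\hat f$ with closures in $O$.

Choose a compact neighbourhood $Z\subset O$ of the zeros of $f_z$ in $O$. Choose a cutoff $\chi_1\in C_c^\infty(O)$ equal to $1$ on an open set $O'\supset Z$. Let $\varepsilon>0$ be smaller than each of $\delta/20$, $\inf_{O\setminus Z}|f_z|$ and $\operatorname{dist}(Z,\partial O')$. Apply Lemma 3.2 to $a=\chi_1(s-f_y)$, and put $\tilde f=f+h$. The zeros of $\tilde f_z$ in $O$ lie in $Z$, and $|\tilde f_y-s|<\varepsilon$ on $O'\setminus B$.

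Let $B'\subset O'$ be the union of those rectangles of $B$ that meet $Z$. Choose a cutoff $\chi_2\in C_c^\infty(O'\setminus(B\setminus B'))$ equal to $1$ on $B'$. Apply Lemma 3.2, with the variables interchanged, to $a=2\delta\chi_2$. Use an accuracy at most $\varepsilon$, and so small that $\tilde f_y$ oscillates by less than $\varepsilon$ on each new rectangle. Denote the union of the new rectangles by $B''$, and add the new perturbation to $\tilde f$ to obtain $\hat f$. The gradient estimate follows from Lemma 3.2.

On $B'\setminus B''$ we have $\hat f_z\ge\delta-2\varepsilon>0$. Outside $\operatorname{supp}\chi_2$ we have $\hat f=\tilde f$. Hence every zero of $\hat f_z$ in $O\setminus B''$ lies in $O'\setminus B$, where $|\hat f_y-s|<2\varepsilon$. On each rectangle of $B''$, the oscillation of $\hat f_y$ is less than $3\varepsilon$.

Consider the rectangles of $B''$ on which $|\hat f_y-s|>2\varepsilon$ throughout. The zeros of $\hat f_z$ in each of them, taken within $O$, form a compact set. The other zeros in $O$ are those lying in $\{|\hat f_y-s|\le2\varepsilon\}$ or in another rectangle of $B''$. They form one more compact set, on which $|\hat f_y-s|\le5\varepsilon$. Small neighbourhoods of these finitely many disjoint sets are the required cells.

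*Second step.* Let $f^0$ be smooth, and let $U$ be bounded and open with $f^0_z\ne0$ on $\partial U$. Then $U$ is a $\delta$-cell for some $\delta$. Iterating the first step in every cell gives functions $f^k$ and nested families of disjoint $2^{-k}\delta$-cells. The $f^k$ converge in $C^1$ to a function $f$, equal to $f^0$ outside a compact subset of $U$.

At a point of $U$ outside the cells of generation $k$, we have $f_z=f^k_z\ne0$. A connected subset of $U\cap\{f_z=0\}$ therefore lies in a single cell of each generation. The oscillation of $f_y$ on a cell of generation $k$ is $O(2^{-k})$, so $f_y$ is constant on the subset.

*Third step.* Take a smooth $p$ such that $p'=1$ on $[-\frac12,\infty)$ and outside $\mathbb Z+[-\frac18,\frac18]$, and $p(z-1)=p(z)+1$ for $z\le-\frac12$. Then $p(z)=|z|+O(1)$. Put
$$f^0(y,z)=Q(y)+\mathcal W_p(z,y),$$
where $Q$ is smooth and $Q(y)=\Lambda|y|$ for $|y|\ge1$. For large $\Lambda$, the function $f^0$ satisfies (a), and $|f^0_y|>C_0$ for $|y|\ge1$.

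All zeros of $f^0_z$ lie in the rectangles (3.2), taken in the variables $(z,y)$. Apply the second step in each $\frac1{16}$-neighbourhood of such a rectangle that meets $\{|y|\le1\}$. These neighbourhoods are disjoint and lie in $\{|y|<2\}$. Up to translation, $\nabla f^0$ has only finitely many restrictions to them, so we can use translates of finitely many perturbations. The resulting function has all the stated properties. □

We now pass to the differential equation. We work on the time interval $[-1,1]$, so that $\ell(u)=\int_0^1t^3u\,dt$. Let $P$ be smooth, even and convex, with $P(v)=3v^2$ for $|v|\le7$ and $P''(v)=0$ for large $|v|$. Put $K=\sup|P'|$, $M=[-1,1]$ and
$$F^1(t,x)=-\mathbf 1_{(0,1]}(t)\,y,\qquad F^2(t,x)=t^2P(y/t^2)+V(t,x), \tag{3.3}$$
with $F^2(0,\cdot)=0$. The term containing $P$ will force $y(0)=\dot y(0)=0$, so that the rest of the trajectory feels only one moment of $u$.

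We take $V$ in the class $\mathcal V$ of smooth functions on $(-1,1]\times\mathbb R^2$ that vanish for $t\ge-\frac12$ and for $x=0$, and satisfy
$$\int_{-1}^1\|V_x(t,\cdot)\|_\infty\,dt<\infty,\qquad\int_{-1}^1(1+t)\big(\|V_x(t,\cdot)\|_\infty+\|V_{xx}(t,\cdot)\|_\infty\big)dt\le\frac12. \tag{3.4}$$
Then (A1)–(A3) hold with $\alpha=0$.

For $\eta\in H^1_0$ we have $|\eta(t)|^2\le(1+t)\|\dot\eta\|_2^2$. By (3.4) and the convexity of $P$,
$$\int_{-1}^1\big(|\dot\eta|^2+\langle F^2_x(t,x+\eta)-F^2_x(t,x),\eta\rangle\big)dt\ge\tfrac12\|\dot\eta\|_2^2.$$
Hence, for $\xi\in\mathbb R^2$, equation (1.1) has exactly one solution $X_{u,\xi}$ with $X_{u,\xi}(\pm1)=\xi$. It minimizes the action $\int(\frac12|\dot x|^2+uF^1+F^2)\,dt$ on $\xi+H^1_0$. If $x$ has the same boundary values and solves (1.1) with an additional force $e(t)$, the same inequality gives
$$\|x-X_{u,\xi}\|_\infty\le3\int_{-1}^1(1+t)^{1/2}|e(t)|\,dt. \tag{3.5}$$
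Periodic solutions correspond to the zeros of
$$J_u(\xi)=\dot X_{u,\xi}(1)-\dot X_{u,\xi}(-1).$$

**Lemma 3.4.** *For all $V\in\mathcal V$ and $u\in\mathcal U$ we have $|J_u-J_0|\le8K+2$. If $|\xi_1|\le2$, then $J_u(\xi)=J_0(\xi)-(\ell(u),0)$.*

*Proof.* The difference $\eta=X_{u,\xi}-X_{0,\xi}$ satisfies $|\eta(t)|\le(1+t)\|\ddot\eta\|_1$. Thus $\|\ddot\eta\|_1\le4K+1+\frac12\|\ddot\eta\|_1$, which proves the first claim.

Let $|\xi_1|\le2$ and $X_{u,\xi}=(y,z)$. Put $\rho(t)=\int_t^1(r-t)V_y(r,X_{u,\xi}(r))\,dr$. Then $|\rho|\le\frac12$, and $\rho=0$ for $t\ge-\frac12$, so $|\rho|\le2t^2$. The function $\zeta=y-\rho-5t^2$ is negative at $\pm1$. Wherever $\zeta>0$ we have $y>3t^2$, and therefore
$$\ddot\zeta\ge P'(y/t^2)-1-10\ge7.$$
It follows that $\zeta\le0$. Arguing in the same way for $-y$, we get $|y|\le7t^2$.

Consequently $y(0)=\dot y(0)=0$, and $\ddot y=6y/t^2-u$ on $(0,1]$. Integrating $(t^3\dot y-3t^2y)'=-t^3u$ gives
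$$\dot y(1)=3\xi_1-\ell(u).$$
Now replace the first coordinate of $X_{0,\xi}$ on $[0,1]$ by $y$. The result is of class $C^1$ and solves (1.1) with control $u$, so it equals $X_{u,\xi}$. Thus $\dot X_{u,\xi}(-1)$ and $\dot z(1)$ do not depend on $u$. □

**Lemma 3.5.** *If $f\in C^1(\mathbb R^2)$ has a bounded and uniformly continuous gradient, then $J_0=\nabla f$ for some $V\in\mathcal V$. For this $V$, the function $\int_{-1}^1F^2(t,\xi)\,dt-f(\xi)$ is bounded.*

*Proof.* We take $u=0$ and write $X^V_\xi$ and $J^V(\xi)=\int F^2_x(t,X^V_\xi)\,dt$.

*First step.* For fixed $V$, the quantities $J^V(\xi)$ and $\|\dot X^V_\xi\|_\infty$ are bounded in $\xi$. By dominated convergence,
$$\omega_V(r)=\int_{-1}^1\sup_{|x-x'|\le r}|F^2_x(t,x)-F^2_x(t,x')|\,dt\to0\quad\text{as }r\to0.$$
The function $X^V_\xi+\xi'-\xi$ solves the equation with an additional force of $L^1$ norm at most $\omega_V(|\xi'-\xi|)$. By (3.5), $J^V$ is uniformly continuous.

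Let $\Psi^V(\xi)$ be the action of $X^V_\xi$. Using the same function as a competitor gives, uniformly in $\xi$,
$$\Psi^V(\xi')\le\Psi^V(\xi)+\langle J^V(\xi),\xi'-\xi\rangle+o(|\xi'-\xi|).$$
Interchanging $\xi$ and $\xi'$ shows that $J^V=\nabla\Psi^V$. Since $\dot X^V_\xi$ is bounded, so is $\Psi^V(\xi)-\int F^2(t,\xi)\,dt$. The second claim of the lemma thus follows from the first.

*Second step.* Let $h$ be smooth, with $h(0)=0$ and with bounded first and second derivatives. Let $a\ge0$ be smooth, with integral $1$ and compact support in $(-1,-1+\tau)$. Suppose that $V$ and $V'=V+a(t)h(x)$ belong to $\mathcal V$. By (3.5),
$$\|X^{V'}_\xi-X^V_\xi\|_\infty\le3\sqrt\tau\,\|\nabla h\|_\infty.$$
Moreover $X^V_\xi=\xi+O(\tau)$ on the support of $a$. Hence $J^{V'}\to J^V+\nabla h$ uniformly as $\tau\to0$. The contribution of $ah$ to the second integral in (3.4) is $O(\tau)$.

*Third step.* Put $V_0=0$. Given $V_{k-1}$, let $h_k$ be a sufficiently fine mollification of $f-\Psi^{V_{k-1}}$, normalized by $h_k(0)=0$. By the second step we can choose $V_k=V_{k-1}+a_kh_k$, with $\tau_k\le2^{-k}$, so that
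$$\|J^{V_k}-\nabla f\|_\infty\le2^{-k}$$
and $a_kh_k$ contributes at most $2^{-k-1}$ to the second integral in (3.4). Then $\|\nabla h_{k+1}\|_\infty\le2^{-k}$, and $V=\sum a_kh_k$ belongs to $\mathcal V$. The function $X^{V_k}_\xi$ solves the equation for $V$ with an additional force of $L^1$ norm at most $2^{1-k}$. By (3.5), $J^{V_k}\to J^V$. Hence $J^V=\nabla f$. □

**Theorem 3.6.** *Let $n\ge2$, $T>0$ and $M=[-1,1]$, and choose a sign. There are $F^1,F^2$, of class $C^\infty$ in $x$, such that*

(a) *conditions* (A1)–(A3) *and* (B$_\pm$) *hold with $\alpha=0$ and the chosen sign;*

(b) *the functional* (1.3) *is constant on $\pi(C)$ for every connected set $C\subset\Sigma$.*

*Proof.* By Remark 2.4 we may work with (3.3). Take $f$ from Lemma 3.3 with $C_0=8K+2$, and take $V$ from Lemma 3.5 with $J_0=\pm\nabla f$. Since $|\int uF^1(t,\xi)\,dt|\le|\xi_1|$, condition (B$_\pm$) follows from Lemma 3.3(a).

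Let $(u,x)\in\Sigma$ and $\xi=x(-1)$, so that $J_u(\xi)=0$. Lemma 3.4 gives $|\nabla f(\xi)|\le C_0$. Hence $|\xi_1|<2$, and the same lemma gives
$$f_z(\xi)=0,\qquad\ell(u)=\pm f_y(\xi).$$
The map $(u,x)\mapsto\xi$ is continuous, so (b) follows from Lemma 3.3(c). □

## 4. A smooth example

The perturbations in Lemma 3.3 are small only in $C^1$. To obtain a smooth example, we perturb on solid tori on which the previous potential is constant. There any function may be inserted with an arbitrarily small coefficient.

### 4.1. Round families of functions

A continuous vector field $Y$ *dominates* a smooth function $g$ if locally $Yg\ge c|\nabla g|$ with some $c>0$. This property does not depend on coordinates, and it holds wherever $Yg>0$.

A *ring* in a three-dimensional manifold is an open set $N$ with smooth coordinates $(\theta,v)$ ranging over $S^1\times(-2,2)^2$, together with two signs $\epsilon_1,\epsilon_2$. Its *kernel* is the set $\{|v|_\infty\le1\}$, and its field is
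$$Y_N=\epsilon_1v_1\partial_{v_1}+\epsilon_2v_2\partial_{v_2}.$$
The ring is *definite* if $\epsilon_1=\epsilon_2$.

**Definition 4.1.** A finite family of smooth functions is *round* if

(R1) near each point, some field dominates all members;

(R2) the common critical set is the union of the kernels of pairwise disjoint rings $N$, and $Y_N$ dominates all members on $N$;

(R3) each member takes finitely many values on each compact set of its critical points.

All members are constant on each kernel, and a compact set meets only finitely many kernels. In $\mathbb R^3$ the field in (R1) can be taken constant, by freezing it at the point.

A *model* for the signs $\epsilon_1,\epsilon_2$ consists of smooth functions $m_1,\dots,m_4$ on $S^1\times\mathbb R^2$ with two properties. First, $(\epsilon_1v_1\partial_{v_1}+\epsilon_2v_2\partial_{v_2})m_j>0$ for large $|v|$. Second, each pair $\{m_j,m_{j+1}\}$ is round, and its rings lie in a compact set.

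We need three models. Fix a smooth even function $k$ such that $k=0$ on $[-1,1]$, $k'>0$ on $(1,\infty)$, and $k(s)=s^2$ for large $s$.

*The trivial model.* Take $m_j=\epsilon_1k(v_1)+\epsilon_2k(v_2)$ for all $j$.

*The folding model.* Take $m_j=\epsilon_1k_j(v_1)+\epsilon_2k(v_2)$, where
$$k_1(s)=k(s+4),\qquad k_3(s)=k_2(-s),\qquad k_4(s)=k(s-4).$$
Here $k_2'$ is negative on $(-\infty,-5)$, zero on $[-5,-3]\cup[-1,5]$, positive elsewhere, and equal to $2s$ for large $|s|$. The three pairs are dominated by $\epsilon_1q(v_1)\partial_{v_1}+\epsilon_2v_2\partial_{v_2}$ with $q(s)=s+4$, $s(s^2-16)$ and $s-4$, respectively. The middle pair has three rings $N^-,N^*,N^+$, centred at $v_1=-4,0,4$. The first pair has only $N^-$, and the last has only $N^+$. The signs of $N^*$ are $-\epsilon_1,\epsilon_2$.

*The cutting model.* This is a model for equal signs. We treat $(+,+)$, since negating the functions gives $(-,-)$. Put $r=|v|$ and $v^*=(3,0)$. Let $H$ be smooth and radial, equal to $k(r-3)$ for $r\ge1$, with $H_r<0$ for $0<r\le1$. Let $\beta\ge0$ be smooth, radial, nonincreasing in $r$ and supported in $\{r<1\}$, with $\beta(0)=1$. Fix $\tau_0>\sup\|D^2H\|$ and put $\mu=100\tau_0$.

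We define three kinds of smooth *profiles* on $[-5,9]$.

- The profile $p_+$ is the constant $\mu$.
- The profile $p_0$ has values in $[0,\mu]$, vanishes exactly on $[-3,3]$, and equals $\mu$ outside $[-4,4]$.
- For $0<B\le28\mu$, put $p_B=p_0-B\phi$. Here $\phi\ge0$ is fixed, is positive exactly on $(-1,1)$, and has integral $1$.

Set
$$W(\theta,v)=H(v)+\sigma(\theta)\beta(v)+\tau(\theta)|v-v^*|^2.$$
The functions $\sigma,\tau\ge0$ are smooth, $14$-periodic, and monotone on each interval of the following table, in which $\tau_1=\tau_0+\sigma_1\sup\|D^2\beta\|$.

| $\theta$ | $\sigma$ | $\tau$ |
|---|---|---|
| $[-5,5]$ | from $0$ to some $\sigma_1$, with $\sigma'>28\mu\max\phi$ on $[-4,4]$ | $0$ |
| $[5,6]$ | $\sigma_1$ | from $0$ to $\tau_1$ |
| $[6,7]$ | from $\sigma_1$ to $0$ | $\tau_1$ |
| $[7,8]$ | $0$ | from $\tau_1$ to $\tau_0$ |
| $[8,9]$ | $0$ | from $\tau_0$ to $0$, with $\tau'\ge-2\tau_0$ |

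Note that $\langle v,\nabla_vW\rangle>0$ for $r>4$. Consider the functions $h(\theta)+W$ for which $h'$ is a profile on each period. Let $\mathcal R$ be the region where $\theta\in(-5,5)$ modulo $14$ and $r>1$. We claim that, outside $\mathcal R$,
$$\nabla_vW=0\quad\Longrightarrow\quad h'+W_\theta>0\ \text{ for every profile}. \tag{4.1}$$
If $|\theta|\le4$, the hypothesis forces $v=0$, where $W_\theta=\sigma'>-h'$. For other $\theta$ we have $h'=\mu$. On $[-5,6]$ we have $W_\theta\ge0$. On $[6,8]$ the function $W$ is strictly convex in $v$, so $v=v^*$ and $W_\theta=0$. On $[8,9]$ we have $r\le4$, so $W_\theta\ge-98\tau_0$. This proves (4.1).

Thus these functions have no critical points outside $\mathcal R$, and they satisfy (R1) there. In $\mathcal R$ they have the form $h(\theta)+k(r-3)$. On a period where only $p_+$ and $p_0$ occur, they are dominated by $\partial_\theta+(r-3)\partial_r$. Where only $p_0$ and profiles $p_B$ occur, they are dominated by $(|\theta|-2)\partial_\theta+(r-3)\partial_r$. The critical set for $p_B$ is $\{1\le|\theta|\le3,\ 2\le r\le4\}$. It consists of the kernels of two rings, with angular coordinate $\arg v$ and normal coordinates $(\theta\mp2,r-3)$. The fields of these rings dominate the functions with profiles $p_0$ and $p_B$.

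Now take $S^1=\mathbb R/28\mathbb Z$. Define $m_1,\dots,m_4$ by using, on the two periods, the profiles
$$(p_B,p_+),\qquad(p_B,p_0),\qquad(p_0,p_B),\qquad(p_+,p_B).$$
In each case $B$ is chosen so that $\int_{S^1}h'=0$. By the preceding discussion this is a model. Let $K'$ and $K''$ be the copies of $\{|\theta|\le3,\ 2\le r\le4\}$ in the two periods. All critical points of the model lie in $K'\cup K''$. Those of $m_1$ lie in $K'$, and those of $m_4$ lie in $K''$.

*The initial function.* Let $\theta$ now range over $\mathbb R$. Use the profile $p_{28\mu}$ on all periods to the left of $-5$, and $p_+$ on the others. Then $h+W\to\infty$ at infinity in $\mathbb R^3$, and its derivatives of positive order are $O(1+r^2)$. For large $C$ and small $c>0$, put
$$G=c\log(C+h+W).$$
Then $G\to\infty$ at infinity, its derivatives of positive order are bounded, $\|D^2G\|\le1$, and $\{G\}$ is round.

A *$G$-family* is a round family on $\mathbb R^3$ consisting of $G$ and compactly supported functions. We write $\Omega_R=\{G\le R\}$.

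**Lemma 4.2.** *Let $\mathcal F$ be a $G$-family. For each of its rings with kernel in $\Omega_R$, choose a model with the same signs. Then there are $g_1,\dots,g_4\in C_c^\infty(\mathbb R^3)$ such that, after the models are rescaled in $v$ to fit inside the kernels,*

(a) *each $\mathcal F\cup\{g_j,g_{j+1}\}$ is a $G$-family, in which every chosen ring is replaced by the rings of its pair $\{m_j,m_{j+1}\}$;*

(b) *the critical points of $g_j$ in $\Omega_R$ are those of the functions $m_j$.*

*Proof.* Rescale each model so that its rings lie in $\{|v|_\infty<\frac12\}$ and $Y_Nm^N_j>0$ outside this set. Let $\chi_N$ be a cutoff equal to $1$ on $\{|v|_\infty\le\frac54\}$ and supported in $\{|v|_\infty\le\frac32\}$. Put
$$f=\sum_{g\in\mathcal F}g,\qquad f_j=f+\varepsilon\sum_N\chi_Nm_j^N.$$
By (R1), the critical set of $f$ is the union of the kernels. By (R2), $Y_Nf>0$ on $N$ outside its kernel. Hence, for small $\varepsilon>0$, we have $Y_Nf_j>0$ on $\{|v|_\infty\ge\frac12\}$ in each chosen ring.

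In the kernel of such a ring, the members of $\mathcal F$ are constant and $f_j$ equals a constant plus $\varepsilon m^N_j$. Outside the supports of the cutoffs, $f_j=f$, and $f$ is dominated by every field that dominates all of $\mathcal F$. These facts give (R1)–(R3) for $\mathcal F\cup\{f_j,f_{j+1}\}$, with the stated rings and critical points.

Finally, choose $R'$ greater than all values of the $f_j$ on $\Omega_R$. Let $\eta$ be smooth, with $\eta'>0$ on $(-\infty,R')$ and $\eta=0$ on $[R',\infty)$. The functions $g_j=\eta\circ f_j$ have compact support and retain the required properties. □

**Lemma 4.3.** *For every $G$-family $\mathcal F$ and every $R$, there are $g_1,\dots,g_8\in C_c^\infty(\mathbb R^3)$ such that*

(a) *each $\mathcal F\cup\{g_j,g_{j+1}\}$ is contained in a $G$-family;*

(b) *the critical set of $g_j$ in $\Omega_R$ is a union of compact sets $A_j$ and $B_j$, where $B_1=A_8=\emptyset$ and $A_i\cap B_j=\emptyset$ for $|i-j|\le1$.*

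*Proof.* Apply Lemma 4.2 with the trivial model in the definite rings and the folding model in the others. Call the resulting functions $d_1,\dots,d_4$. Each of these rings now contains a distinguished definite ring $N^*$ of $\mathcal F\cup\{d_2,d_3\}$, namely the only one or the middle one.

Apply Lemma 4.2 to this last family, with the cutting model in the rings $N^*$ and the trivial model in the rings $N^\pm$. Call the resulting functions $c_1,\dots,c_4$. The sequence
$$d_1,\ d_2,\ c_1,\ c_2,\ c_3,\ c_4,\ d_3,\ d_4$$
satisfies (a). In each original ring, put into $A_j$ the critical points listed below, and into $B_j$ the remaining ones.

| Function | Definite ring | Other ring |
|---|---|---|
| $d_1,d_2$ | all | those in $N^-$ |
| $c_1,\dots,c_4$ | those in $K'$ | those in $N^-\cup K''$ |
| $d_3,d_4$ | none | those outside $N^+$ |

The function $c_1$ has no critical point in $K''$, and $c_4$ has none in $K'$. Hence a common critical point of two consecutive functions receives the same label from both. In a folded ring, the critical points of $d_1$ lie in $N^-$ and those of $d_4$ lie in $N^+$. This gives (b). □

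### 4.2. The periodic system

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|t|$ be the distance from $t\in\mathbb T$ to $0$. For $x=(y,z)\in\mathbb R\times\mathbb R^3$, $M=[-1,1]$ and $\kappa=\pm\frac1{20}$, consider
$$F^1=-\kappa y,\qquad F^2=\kappa\Big(3\sqrt{1+y^2}+G(z)+\psi(t,x)\Big). \tag{4.2}$$
Here $\psi$ belongs to the Fréchet space $C_b^\infty(\mathbb T\times\mathbb R^4)$ of bounded functions with all derivatives bounded, and
$$\|\psi\|:=\sup\big(|\psi|+|\psi_x|+\|\psi_{xx}\|\big)\le1.$$
Conditions (A1)–(A3) and (B$_\pm$) hold with $\alpha=0$ and the sign of $\kappa$.

Every periodic solution has $|\ddot y|\le\frac14$, and hence $|\dot y|\le\frac14$. Integrating the equation for $y$ shows that $|y|<1$ at some time, so $|y|\le2$. Since the force is bounded, the Arzelà–Ascoli theorem gives the following property.

(K) Let $\psi_i\to\psi$, and let $(u_i,x_i)$ be solutions for $\psi_i$ such that $z_i(t_i)$ is bounded for some times $t_i$. Then a subsequence converges to a solution for $\psi$.

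Put $D(c)=\{(t,y):|y-c|\le|t|\}$. For a solution, the graph of $y$ lies in $D(y(0))$. We call $\psi$ *elementary* if $\|\psi\|<1$ and

(E1) $\psi$ is a finite sum $\sum_i\lambda_i(t,y)h_i(z)$, with $0\le\lambda_i\in C_c^\infty(\mathbb T\times\mathbb R)$ and $h_i\in C_c^\infty(\mathbb R^3)$;

(E2) for each $c$, the functions $h_i$ for which $\operatorname{supp}\lambda_i$ meets $D(c)$ belong to one $G$-family;

(E3) for every control, every periodic solution has constant $z$.

The supports are compact, so a family that serves in (E2) for $c$ also serves for nearby values. The function $\psi=0$ is elementary, because in that case
$$\|\ddot z\|_\infty\le\|\dddot z\|_\infty\le\tfrac1{20}\|\dot z\|_\infty\le\tfrac1{20}\|\ddot z\|_\infty.$$
For an elementary $\psi$, every solution satisfies $\nabla G(z)+\sum_i\lambda_i(t,y(t))\nabla h_i(z)=0$. By (R1), these terms cannot cancel. Therefore
$$\nabla G(z)=0,\qquad\nabla h_i(z)=0\ \text{ whenever }\lambda_i(\cdot,y(\cdot))\not\equiv0. \tag{4.3}$$

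Let $E_R(\psi)$ be the set of initial positions $x(0)$ of those solutions, for all controls, that have $z(0)\in\Omega_R$.

**Lemma 4.4.** *Let $R\in\mathbb R$ and $a<b$. Every elementary $\psi$ is a limit in $C_b^\infty$ of elementary functions $\psi'$ for which $E_R(\psi')$ is covered by two disjoint open sets $O_1\subset\{y<b\}$ and $O_2\subset\{y>a\}$.*

*Proof.* Choose $[c_0,c_0+9\delta]\subset(a,b)$ so short that one $G$-family $\mathcal F$ serves in (E2) throughout it. Take $g_1,\dots,g_8$ from Lemma 4.3. Put $c_j=c_0+j\delta$ and $I_j=[c_j-\frac\delta2,c_j+\frac\delta2]$. Choose smooth functions $\nu_j\ge0$, positive on $\{0\}\times I_j$ and supported in $\{|t|\le\frac\delta4,\ |y-c_j|\le\frac{2\delta}3\}$. For $\varepsilon>0$ set
$$\psi_\varepsilon=\psi+\varepsilon\sum_{j=1}^8\nu_j(t,y)g_j(z).$$
If $\operatorname{supp}\nu_j$ meets $D(c)$, then $|c-c_j|<\delta$. At most two indices, which are consecutive, have this property. Thus (E2) holds for $\psi_\varepsilon$.

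Suppose that (E3) fails for a sequence $\varepsilon_i\to0$, and let $x_i=(y_i,z_i)$ be solutions with nonconstant $z_i$. Each $z_i$ meets the support of some $g_j$, since otherwise $x_i$ would solve the system for $\psi$. By (K), we may assume that $x_i$ converges to a solution $(y,z)$ for $\psi$. Here $z$ is constant.

Take the $G$-family given by (E2) for $\psi_\varepsilon$ at $c=y(0)$; it does not depend on $\varepsilon$. There is a vector $e$ such that $\langle e,\nabla g\rangle\ge|\nabla g|$ near $z$ for all its members $g$. For large $i$ it follows that
$$\langle e,\ddot z_i/\kappa\rangle\ge|\ddot z_i/\kappa|.$$
Integration over $\mathbb T$ gives $\ddot z_i=0$, a contradiction. Hence $\psi_\varepsilon$ is elementary for small $\varepsilon$.

By (4.3), $E_R(\psi_\varepsilon)$ is covered by the two closed sets
$$\{y\le c_1\}\cup\bigcup_j(I_j\times A_j),\qquad\{y\ge c_8\}\cup\bigcup_j(I_j\times B_j).$$
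They are disjoint by Lemma 4.3(b), and they lie in $\{y<b\}$ and $\{y>a\}$, respectively. We take $O_1,O_2$ to be suitable neighbourhoods of them. □

**Theorem 4.5.** *Let $n\ge4$, $T>0$ and $M=[-1,1]$, and choose a sign. There are a linear function $F^1$ of $x$ and a function $F^2\in C^\infty(\mathbb R\times\mathbb R^n)$, $T$-periodic in $t$ and with bounded derivatives of every positive order, such that*

(a) *conditions* (A1)–(A3) *and* (B$_\pm$) *hold with $\alpha=0$ and the chosen sign;*

(b) *for every connected $C\subset\Sigma$ and all controls $u\le v$ with $u\ne v$, the set*
$$S=\{s\in[0,1]:u+s(v-u)\in\pi(C)\}$$
*has measure zero. In particular, there is no branch over $[u,v]$.*

*Proof.* By Remark 2.4 we may work with (4.2).

*First step.* Let $\mathcal E$ be the closure in $C_b^\infty$ of the elementary functions. It is a nonempty complete metric space. Let $R$ range over a sequence of regular values of $G$ tending to infinity. For such $R$, rational $a<b$ and positive integers $j$, consider the following conditions on $\psi\in\mathcal E$.

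(i) No solution has $G(z(0))=R$.

(ii) $E_R(\psi)$ has a cover as in Lemma 4.4.

(iii) There are $L\ge1$ and continuous functions $q_1,\dots,q_L$ of $(t,y)$, each $1$-Lipschitz in $y$, such that every solution with $z(0)\in\Omega_R$ satisfies, for some $l$,
$$\max_t|\psi_y(t,x(t))-q_l(t,y(t))|<\frac1{jL}.$$

By (K), each of these countably many conditions is open. Condition (i) holds for elementary $\psi$ by (4.3), and (ii) holds on a dense set by Lemma 4.4.

We check (iii) for elementary $\psi$. For a solution, call $i$ *active* if $\lambda_i(\cdot,y(\cdot))\not\equiv0$. Classify the solutions by their active indices and the corresponding values $h_i(z)$. By (4.3) and (R3) there are finitely many classes. Choose a solution in class $l$, denote its second component by $z_l$, and put $q_l(t,y)=\psi_y(t,y,z_l)$. If $i$ is inactive, then $\partial_y\lambda_i$ also vanishes along the solution, because $\lambda_i\ge0$. Hence (iii) holds with zero error.

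By Baire's theorem, some $\psi\in\mathcal E$ satisfies all the conditions. We fix such a $\psi$.

*Second step.* Let $C\subset\Sigma$ be connected. By (i), there is $R$ such that $z(0)\in\Omega_R$ throughout $C$. By (ii), $y(0)$ is constant on $C$.

*Third step.* Put $u_s=u+s(v-u)$ and fix $j$. Suppose that $(u_s,x)$ and $(u_{s'},x')$ belong to $C$ and satisfy (iii) with the same $l$. The difference $\eta$ of their first coordinates satisfies $\eta(0)=0$ and
$$\ddot\eta=\kappa\big(\rho-(u_{s'}-u_s)\big),\qquad\|\rho\|_\infty\le4\|\eta\|_\infty+\frac2{jL}.$$
Since $u_{s'}-u_s$ has constant sign, integration over $\mathbb T$ gives $\|u_{s'}-u_s\|_1\le\|\rho\|_\infty$. Hence $\|\eta\|_\infty\le\|\ddot\eta\|_1\le\|\rho\|_\infty/10$. It follows that
$$|s'-s|\,\|v-u\|_1\le\|\rho\|_\infty\le\frac4{jL}.$$
Thus $S$ is covered by $L$ intervals of total length at most $4/(j\|v-u\|_1)$. Letting $j\to\infty$ proves (b). □

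### 4.3. Remarks on continuous dependence

**Corollary 4.6.** *For the systems of Theorems 3.6 and 4.5, every control has a periodic solution. However, no nonempty subset of $\mathcal U$ that is relatively open in the $L^\infty$ norm admits a map $u\mapsto x_u$, continuous from $L^\infty$ to $C([0,T],\mathbb R^n)$, with $(u,x_u)\in\Sigma$.*

*Proof.* Existence follows from Proposition 2.2. If the open set contains $w$, then for small $\varepsilon>0$ it contains the segment with ends $(1-\varepsilon)w\pm\varepsilon$. These ends are ordered, and $\ell$ takes different values at them. The graph of a continuous choice would be a branch over this segment. □

*Remark 4.7.* In both examples, for every $u$, the gradient of the action on the space of periodic $H^1$ functions has Leray–Schauder degree zero on every bounded open set on which the degree is defined. Otherwise the continuation theorem of [10] would give a branch over a short segment from $u$ towards $1$ or $-1$, chosen so that $\ell$ varies along it. On the other hand, if the action is coercive and its critical set is bounded, then the degree on large balls equals $1$ [2]. Under (B$_+$), any such example must therefore have an unbounded set of solutions for every control, although the minimizers remain bounded by [5].

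*Remark 4.8.* The theorems do not exclude branches in every direction. For system (3.3) with $V$ as in Theorem 3.6, Lemma 3.4 and (3.5) show that $[u,v]$ carries a branch exactly when $\ell(u)=\ell(v)$. Theorems 3.1 and 3.6 determine the critical dimension under (A1)–(A3). For smooth systems, the least dimension in which Theorem 4.5 holds is $2$, $3$ or $4$, and we leave its value open.
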